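# The mesh condition for free knot splines in diffusion processes with internal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The drift of a diffusion type process is estimated from $n$ independent continuous realizations by maximum likelihood over uniformly bounded tensor product splines with free knots. For knots with bounded mesh ratio, Stone and Huang (2003) obtained the variance term $N\log n/n$, where $N$ is the dimension of the spline space. We determine how far the mesh restriction can be relaxed under their assumptions on the process. Knots in time and in external covariates need no restriction. If knots in internal covariates may cluster down to width $h$, each adds at most a multiple of $F(h)/n$ to the risk bound. Here $F$ is Fernique's integral of a modulus that bounds the time a covariate spends in short intervals; without further assumptions, $F(h)=2\sqrt{\log(1/h)}$. For each modulus we construct a covariate process that attains this term when it dominates and the number of knots lies between a constant and $n/\log^3n$. The mesh restriction can be dropped for all processes with a given modulus if and only if $F(0)<\infty$. Otherwise the estimate can be inconsistent for a fixed drift. The lower bounds concern maximum likelihood, not all estimators.

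*MSC:* primary 62G08; secondary 62M05, 60G44

*Keywords:* Chaining; Drift coefficient; Free knots; Inconsistency; Internal covariates; Sojourn times

## 1. Introduction

A time-dependent covariate is internal if it may react to the past of the response. Martingale methods usually allow such covariates to be handled in the same way as external ones. Stone and Huang (2003), henceforth SH, did so for the drift of a diffusion type process observed in $n$ independent realizations. They fitted tensor product splines of dimension $N=o(n^{1/2})$, with knots chosen by maximum likelihood. The squared error was bounded by the best squared approximation error plus a multiple of $N\log n/n$. As in Stone and Huang (2002), the knots had to have bounded mesh ratio.

In ordinary regression this restriction can be discarded once the fit is bounded. Splines with arbitrary knots form a Vapnik–Chervonenkis class, and that is enough; see Györfi et al. (2002). One might expect the same for diffusions, since the realizations are independent and their mean occupation measure has a density bounded away from zero and infinity.

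We show that this expectation is wrong, and we find the sharp replacement for it. Let $J$ be the number of knots in internal covariates, and let $h$ be the smallest width allowed for a cluster of these knots. Under the assumptions of SH on the process, the bounded maximum likelihood estimate has a variance term of order at most
$$\frac{N\log n+J\sqrt{\log(1/h)}}{n}.$$
Suppose further that no path spends more than a time of order $\omega(u)$ in an interval of length $u$. Then $\sqrt{\log(1/h)}$ can be replaced by
$$F(h)=\int_h^1\Big(\frac{\omega(u)}{\log(1/u)}\Big)^{1/2}\frac{du}{u}. \tag{1.1}$$
In particular, covariates that are uniformly nondegenerate Itô processes with bounded coefficients need no mesh condition.

The main result is a matching example for every $\omega$. It applies when the second term dominates and $J$ lies between a constant and $n/\log^3n$. In the example a few knots, placed where one subject has performed a bisection, raise the total log-likelihood by a multiple of $\min\{F(h),n\}$. The estimate therefore withdraws its knots from the region in which the drift needs them. Supplying more knots does not help.

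Later work on drift estimation from independent paths includes Comte and Genon-Catalot (2020), Denis et al. (2021) and Huang and Su (2021), who use linear estimation spaces. Shen et al. (2020) found minimax rates for free knots in Gaussian regression on a fixed grid. Kutoyants (2012) estimated thresholds of ergodic scalar diffusions. Nishiyama (1999) and van Zanten (2005) gave sufficient entropy conditions for continuous martingale models. We know of no earlier necessary condition on the mesh, and of no rate involving (1.1), for this problem.

Several ingredients are borrowed. Bisection is the standard way to defeat threshold functions in sequential problems (Littlestone, 1988; Rakhlin et al., 2015). Block et al. (2024) showed that least squares succeeds when the covariates have bounded densities conditionally on the past; the assumption of SH concerns only marginal distributions. The integral (1.1) and the doubly exponential scales in our chaining come from Fernique's (1975) criterion for continuity of Gaussian processes. Appendix A uses an enlargement of filtration as in Jeulin (1980).

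Section 2 states the results. Section 3 contains the chaining argument and the example, and Section 4 proves the theorems. Appendix A gives a linear Gaussian diffusion for which a single free jump makes the likelihood unbounded.

Throughout, $\|\cdot\|$ is the $L_2$ norm for Lebesgue measure, $|A|$ is the Lebesgue measure of $A$, and $\{y\}$ is the fractional part of $y$. We take $n\ge2$ and $0\cdot\infty=0$. The letters $c,C$ denote positive constants that may vary. They depend only on the quantities $L,m_0,\dots,m_L,B,M_0,\dots,M_5$ introduced below, and not on $n$, $h$, $\omega$ or the numbers of knots.

## 2. Statement of results

### 2.1. Setup

Let $W$ be a Wiener process for a filtration $(\mathcal F_t)$, and let
$$dY(t)=\eta(t,X(t))\,dt+\sigma(t)\,dW(t),\qquad 0\le t\le1.$$
The covariates $X=(X_1,\dots,X_L)$, the known coefficient $\sigma$ and a censoring indicator $Z\in\{0,1\}$ are predictable. We suppose that $Z(t)=0$ unless $X(t)\in[0,1]^L$. For $n$ independent copies, the normalized partial log-likelihood is
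$$\ell(g)=\frac1n\sum_{i=1}^n\int_0^1\frac{Z_i(t)}{\sigma_i^2(t)}\Big[g(t,X_i(t))\,dY_i(t)-\frac12g^2(t,X_i(t))\,dt\Big].$$

Put $X_0(t)=t$ and write $x=(x_0,\dots,x_L)\in[0,1]^{L+1}$. Coordinate $l$ is called *external* if the whole path of $X_l$ is $\mathcal F_0$-measurable. Time and baseline covariates are examples. The remaining coordinates are called *internal*. Define the occupation measure by
$$\mu(A)=\int_0^1Z(t)\,\mathrm{ind}\big((t,X(t))\in A\big)\,dt.$$
The first three assumptions are those of SH. All the constants $M_k$ are positive.

**Assumption 2.1.** $\|\eta\|_\infty\le M_0$.

**Assumption 2.2.** $M_1\le\sigma^{-2}(t)\le M_2$ whenever $Z(t)=1$.

**Assumption 2.3.** $M_3|A|\le E\mu(A)\le M_4|A|$ for all Borel sets $A\subset[0,1]^{L+1}$.

By a *modulus* we mean a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(u)/\sqrt u$ is nonincreasing. Thus $\omega(u)\ge\sqrt u$.

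**Assumption 2.4.** There is a random variable $\Xi\ge1$ with $E\Xi\le M_5$ such that, almost surely,
$$\mu(x_l\in I)\le M_5\,\omega(|I|)$$
for every internal $l$ and every interval $I$ with $0<|I|\le1/\Xi$.

For $\omega\equiv1$ this assumption is automatic, and $F(h)=2\sqrt{\log(1/h)}$.

At the other extreme, suppose that each internal covariate is an Itô process with bounded drift and with diffusion coefficient bounded away from zero and infinity. Its time in $I$ is at most a multiple of $|I|$ times its maximal local time, which is square integrable (Barlow and Yor, 1982). So the assumption holds with $\omega(u)=\sqrt u$, and $F(0)<\infty$.

In between lie the moduli $\omega(u)=[1+(2a)^{-1}\log(1/u)]^{-a}$ with $a>0$. As $h\to0$, $F(h)$ has order $\log^{(1-a)/2}(1/h)$ if $a<1$ and order $\log\log(1/h)$ if $a=1$. It is bounded if $a>1$.

### 2.2. Spline estimation: upper bound

In coordinate $l$ we use splines of order $m_l\ge2$ with $K_l\le J_l$ interior knots $0<\gamma_{l1}\le\dots\le\gamma_{lK_l}<1$, each of multiplicity at most $m_l$. Set $\gamma_{lk}=0$ for $k\le0$ and $\gamma_{lk}=1$ for $k>K_l$. Given $0\le h\le1/2$, we require, *for internal coordinates only*, that
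$$\gamma_{l,k+m_l-1}-\gamma_{lk}\ge h,\qquad 2-m_l\le k\le K_l. \tag{2.1}$$
SH require these same differences to have bounded ratios in every coordinate, which makes them of order $1/(K_l+1)$. When $h=0$ our knots are unrestricted.

Fix $B\ge1$. Let $\mathcal G$ be the class of tensor product splines $g$ with such knots and with $\|g\|_\infty\le B$. Put
$$N=\prod_{l=0}^L(J_l+m_l),\qquad J=\sum_{l\text{ internal}}J_l.$$
To avoid choosing versions of uncountably many stochastic integrals, we take all knots to be rational. A *maximum likelihood estimate* is any measurable $\hat\eta\in\mathcal G$ with
$$\ell(\hat\eta)\ge\sup_{\mathcal G}\ell-1/n.$$
If the supremum is infinite, $\hat\eta\in\mathcal G$ is arbitrary. Under the conditions of SH, a bound $B>M_0$ is inactive with probability tending to one, by their Theorem 2.3(ii).

**Theorem 2.1.** *Suppose Assumptions 2.1–2.4 hold. Then*
$$E\|\hat\eta-\eta\|^2\le C\Big[\inf_{g\in\mathcal G}\|g-\eta\|^2+\frac{N\log n+JF(h)}{n}\Big].$$
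*The same is true if $\mathcal G$ is replaced, in the estimate and in the infimum, by a nonempty subclass.*

No growth condition on $N$ and no smoothness of $\eta$ is required. Dependence of $Z$ and $\sigma$ on the past of $Y$ has no cost.

### 2.3. Spline estimation: lower bounds

For each modulus $\omega$, Section 3.3 constructs a covariate process, the *bisection process*. It does not depend on $n$, $h$ or the numbers of knots. It has $Z\equiv\sigma\equiv1$, and $X_1$ is its only internal covariate. For every $t$, the vector $X(t)$ is uniformly distributed on $[0,1]^L$. Assumption 2.4 holds with $\Xi=1$ and $M_5=9$. Moreover, $\sup_{\mathcal G}\ell<\infty$ almost surely, even if $h=0$.

Write
$$m=m_1,\qquad N'=\prod_{l\ne1}(J_l+m_l),\qquad R=\min\{F(h),n\}.$$
Let $C_*$ be a sufficiently large constant.

**Condition 2.1.** The covariates form the bisection process. The drift $\eta$ depends only on $x_1$, vanishes for $x_1<3/4$, and satisfies $\|\eta\|_\infty\le1$. Also $n\ge C_*$ and $R\ge C_*N'\log n$.

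Let $\rho_k$ be the infimum of $\|g^\circ-\eta\|_\infty$ over splines $g^\circ(x_1)$ of order $m$ with the following properties: they are bounded by $B$, they vanish on $[0,2/3)$, and they have at most $k$ knots, all in $[2/3,1)$ and satisfying (2.1). In particular, $\rho_0=\|\eta\|_\infty$.

**Theorem 2.2.** *Suppose Condition 2.1 holds. With probability at least $1-Cn^{-2}$, simultaneously for all $J_1\le n/\log^3n$, every maximum likelihood estimate has at most*
$$C\inf_{k\ge0}\big(k+1+n\rho_k^2/R\big)$$
*knots in $3/4\le x_1\le1$.*

This bound does not involve the number $J_1$ of available knots. The estimate behaves as if each useful knot carried a penalty of order $R$.

**Theorem 2.3.** *Consider the bisection process, with $n\ge C_*$ and $R\ge C_*N'\log n$.*

(i) *If $C\le J_1\le n/\log^3n$, there is an $\eta\in\mathcal G$ satisfying Condition 2.1 such that, with probability at least $1-Cn^{-2}$,*
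$$\|\hat\eta-\eta\|^2\ge c\min\{1,\,J_1F(h)/n\}.$$

(ii) *Let $\eta(x)=(x_1-3/4)_+^m$. With probability at least $1-Cn^{-2}$, simultaneously for all $J_1\le n/\log^3n$,*
$$\|\hat\eta-\eta\|^2\ge c\,(R/n)^{2m/(2m+1)}.$$

Both bounds match Theorem 2.1; in (ii), take $J_1$ of order $(n/R)^{1/(2m+1)}$. Part (ii) also covers every data-driven choice of $J_1$ in the stated range.

**Corollary 2.1.** *Fix a modulus $\omega$. Consider all processes satisfying Assumptions 2.1–2.4 with fixed constants such that $M_1,M_3\le1\le M_0,M_2,M_4$ and $M_5\ge9$.*

(i) *Let $h=0$. If $F(0)<\infty$, the risk is $O(\inf_{g\in\mathcal G}\|g-\eta\|^2+N\log n/n)$ uniformly over these processes. If $F(0)=\infty$, there is one such process, not depending on $n$, for which $P(\|\hat\eta-\eta\|\ge c)\to1$ whenever $N'\log n=o(n)$ and $J_1\le n/\log^3n$.*

(ii) *Restrict attention to processes with $\eta\in\mathcal G$ in which only $X_1$ may be internal. Suppose $C\le J_1\le n/\log^3n$ and $N\log n=o(n)$. The risk is uniformly $O(N\log n/n)$ if and only if $J_1F(h)=O(N\log n)$.*

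For example, take $\omega\equiv1$ and let $N'$ be bounded. In the setting of (ii), the rate of SH survives exactly when $\log(1/h)=O(\log^2n)$.

**Remark.** The failure already occurs with one parameter. Take the bisection process with $\omega\equiv1$ and the model $g_\theta(x)=\mathrm{ind}(x_1\ge\theta)$, with true value $\theta=3/4$. The maximum likelihood estimate of $\theta$ is below $1/2$ with probability tending to one; see Section 4.5.

None of our lower bounds is a minimax bound. By Theorem 2.1, imposing $h=n^{-a}$ for any fixed $a\ge1$ restores the variance term $N\log n/n$. We make no claim about the sharpness of the factor $\log n$ in that term.

## 3. Preliminary lemmas

We use the product filtration of the $n$ copies, again denoted by $(\mathcal F_t)$. For bounded $f$, set
$$U(f)=\sum_i\int_0^1\frac{Z_i}{\sigma_i}f(t,X_i)\,dW_i,\qquad Q(f)=\sum_i\int_0^1\frac{Z_i}{\sigma_i^2}f^2(t,X_i)\,dt.$$
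Splines with rational knots span a space of countable dimension, so $U$ may be taken linear on the span of these splines and $\eta$. Then
$$\Lambda(g):=n[\ell(g)-\ell(\eta)]=U(g-\eta)-\tfrac12Q(g-\eta).$$
For every real $\lambda$ we have $E[\exp(\lambda U(f)-\lambda^2Q(f)/2)\mid\mathcal F_0]\le1$. Hence, for $v,y>0$,
$$P\big(|U(f)|\ge\sqrt{2vy},\ Q(f)\le v\mid\mathcal F_0\big)\le2e^{-y}, \tag{3.1}$$
$$P\big(|U(f)|\ge Q(f)/8+4y\mid\mathcal F_0\big)\le2e^{-y}. \tag{3.2}$$
Here $f$ may be chosen from a countable family in an $\mathcal F_0$-measurable way.

### 3.1. Sojourn times and perturbation of knots

For $j\ge0$ put $u_j=2^{-2^j}$ and $w_j=\omega(u_j)$, so that $u_{j+1}=u_j^2$. Put
$$F_q=\sum_{j=0}^q(2^jw_j)^{1/2},\qquad q(h)=\sup\{j:u_j\ge h\}\le\infty.$$
On $[u_{j+1},u_j]$ the measure $du/(u\sqrt{\log(1/u)})$ has mass equal to a constant times $2^{j/2}$, and $w_{j+1}\le\omega\le w_j$. The part of (1.1) over $[1/2,1]$ lies between two positive constants. Therefore
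$$c_0F(h)\le F_{q(h)}\le CF(h) \tag{3.3}$$
for an absolute constant $c_0\in(0,1]$.

Let $j_0$ be the least $j$ with $u_j\le n^{-4}$, and set $\delta=u_{j_0}$. Then $n^{-8}<\delta\le n^{-4}$ and $2^{j_0}\le C\log n$.

**Lemma 3.1.** *Suppose Assumption 2.4 and the upper bound in Assumption 2.3 hold. On an event $\Omega$ of probability at least $1-Cn^{-3}$, the following hold for intervals $I$:*

(i) $\sum_i\mu_i(x_l\in I)\le Cw_j$ *if $l$ is internal, $j\ge j_0$ and $|I|\le2u_j$;*

(ii) $\sum_i\mu_i(x_l\in I)\le C$ *for every $l$, if $|I|\le2\delta$.*

**Proof.** Independent variables in $[0,a]$ with total mean at most $\lambda a$ have sum at least $8a$ with probability at most $(e\lambda/8)^8$, by Chernoff's inequality.

Apply this with $a=M_5w_j$ to the variables $\min\{\mu_i(x_l\in I),a\}$, where $I$ is a dyadic interval of length $u_j$. Their total mean is at most $M_4nu_j\le M_4u_j^{1/4}w_j$. So the probability is at most $Cu_j^2$. Summing over the $1/u_j$ intervals and over $j\ge j_0$ gives at most $Cn^{-4}$.

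The truncation at $a$ has no effect unless $\max_i\Xi_i>n^4$, an event of probability at most $M_5n^{-3}$. An interval of length $2u_j$ is covered by three dyadic ones, which proves (i). Part (ii) follows in the same way with $j=j_0$ and $a=1$. □

Consider one coordinate, of order $m$, with knots $\gamma_1,\dots,\gamma_K$. Let $(D_0,\dots,D_{m-1})$ be uniform on the probability simplex, and define
$$T_k(x)=P\Big(\sum_{s=0}^{m-1}D_s\gamma_{k+s}\le x\Big),\qquad 1-m\le k\le K+1.$$
We use the following standard facts (Curry and Schoenberg, 1966; DeVore and Lorentz, 1993, Chapter 5).

- On $[0,1)$, the differences $T_k-T_{k+1}$ are the normalized B-splines. They are nonnegative and sum to one.
- $T_k$ is a piecewise polynomial of degree less than $m$ with at most $m+1$ pieces. If $\gamma_{k+m-1}>\gamma_k$, it is Lipschitz with constant $(m-1)/(\gamma_{k+m-1}-\gamma_k)$.
- The B-spline coefficients of a spline are bounded by a multiple of its supremum norm. The multiple depends only on $m$.

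Write $g_{\beta\gamma}$ for the tensor product spline with knots $\gamma$ and B-spline coefficients $\beta$. By the last fact, applied in each coordinate, every member of $\mathcal G$ has $|\beta|_\infty\le b$ for a constant $b$.

Suppose $\gamma$ and $\gamma'$ have the same numbers of knots and $|\beta|_\infty\le b$. Changing one coordinate at a time gives
$$|g_{\beta\gamma}-g_{\beta\gamma'}|(x)\le2b\min\Big\{1,\sum_{l,k}|T_{lk}-T'_{lk}|(x_l)\Big\}. \tag{3.4}$$
The terms with $k=1-m_l$ or $k=K_l+1$ vanish, and at most $N$ terms remain.

**Lemma 3.2.** *Let $0<u\le1/2$, and suppose corresponding knots of $\gamma_l$ and $\gamma'_l$ differ by at most $u^2$. Then $\max_k|T_{lk}-T'_{lk}|\le m_lu$ outside at most $m_lJ_l$ intervals of length $2u$. No exceptional intervals are needed if $\gamma_l$ satisfies (2.1) with $h\ge u$.*

**Proof.** We may assume $K_l\ge1$. The definition gives $T_{lk}(x-u^2)\le T'_{lk}(x)\le T_{lk}(x+u^2)$. If $\gamma_{l,k+m_l-1}-\gamma_{lk}\ge u$, use the Lipschitz bound. Otherwise the two functions agree outside $[\gamma_{lk}-u^2,\gamma_{l,k+m_l-1}+u^2]$. There are $K_l+m_l-1\le m_lJ_l$ relevant values of $k$. □

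### 3.2. Chaining argument

Set $D=N\log n$.

**Lemma 3.3.** *Suppose Assumptions 2.1, 2.2, 2.4 and the upper bound in Assumption 2.3 hold, and that $N\le n^2$. There is an event $\Omega'$ of probability at least $1-n^{-10}$ such that, on $\Omega\cap\Omega'$,*
$$|U(g-\eta)|\le\tfrac14Q(g-\eta)+C[D+JF(h)],\qquad g\in\mathcal G. \tag{3.5}$$
*If $J=0$, then (3.5) holds on all of $\Omega'$.*

**Proof.** *Nets.* For $j\ge j_0$ we approximate each knot configuration $\gamma$ by a configuration $\gamma^{(j)}$ with the same numbers of knots. In internal coordinates, round each knot down to a multiple of $u_j^2$. The definition of $T_k$, and hence of $g_{\beta\gamma}$, remains meaningful for the rounded knots.

For an external coordinate $l$, let
$$\nu_l=n^{-1}\sum_i\int_0^1\mathrm{ind}(X_{il}(t)\in\cdot\,)\,dt.$$
This probability measure is $\mathcal F_0$-measurable. The functions $T_k$, over all knot choices, form a VC-subgraph class whose index depends only on $m_l$. Indeed, each subgraph is a union of at most $m_l+1$ intersections of a strip with a polynomial subgraph. Their $\varepsilon$-covering number in $L_2(\nu_l)$ is therefore at most $(C/\varepsilon)^C$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

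Give knot sequences of equal length the distance $\max_k\|T_{lk}-T'_{lk}\|_{L_2(\nu_l)}$. Put $\varepsilon_j=n^{-3}4^{j_0-j}$. Select a maximal $\varepsilon_j$-separated set greedily from an enumeration of the rational sequences. Let $\gamma_l^{(j)}$ be its first member within distance $\varepsilon_j$ of $\gamma_l$.

The set $\Gamma_j$ of resulting configurations is $\mathcal F_0$-measurable, and
$$\log\#\Gamma_j\le C[J2^j+N(\log n+j-j_0)]\le CH_j,\qquad H_j:=D+(J+1)2^j.$$
The last step uses $Ns\le C(D+2^s)$ for $s\ge0$, which holds because $N\le n^2$.

*Links.* By (3.4) and Lemmas 3.1 and 3.2, on $\Omega$ we have
$$Q(g_{\beta\gamma}-g_{\beta\gamma^{(j)}})\le C\big[nN^2(u_j^2+\varepsilon_j^2)+Jw_j\,\mathrm{ind}(u_j>h)\big]\le Cv_j, \tag{3.6}$$
where
$$v_j=16^{j_0-j}+Jw_j\,\mathrm{ind}(u_j>h).$$
This is the only use of $\Omega$, and it is not needed when $J=0$. Since $v_j$ is nonincreasing, the link $g_{\beta\gamma^{(j+1)}}-g_{\beta\gamma^{(j)}}$ also has $Q\le Cv_j$.

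The value of $U$ at a link is linear in $\beta$. So it suffices to consider the at most $2^N$ vertices of the cube $|\beta|_\infty\le b$. Apply (3.1), with $y$ a large multiple of $H_j$, to all vertices and all pairs in $\Gamma_j\times\Gamma_{j+1}$. Outside an event of probability at most $n^{-10}/3$, on $\Omega$, every link at every level then satisfies $|U|\le C(H_jv_j)^{1/2}$.

We now sum these bounds. Since $H_j\le CD2^{j-j_0}$, the first part of $v_j$ contributes at most $C\sqrt D$. For the second part, assume $J\ge1$. The levels with $J2^j\ge D$ contribute at most
$$CJ\sum_{j:\,u_j>h}(2^jw_j)^{1/2}\le CJF(h),$$
by (3.3). There are at most $C\sqrt{D/J}$ other levels, and each contributes at most $C\sqrt{DJ}$.

For fixed $(\beta,\gamma)$ we have $EQ(g_{\beta\gamma}-g_{\beta\gamma^{(j)}})\to0$. In external coordinates this follows from the construction. In internal ones it follows from Lemma 3.2 and Assumption 2.3. Hence $U(g_{\beta\gamma^{(j)}})\to U(g_{\beta\gamma})$ almost surely along a subsequence. There are only countably many $\gamma$, so
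$$|U(g_{\beta\gamma}-g_{\beta\gamma^{(j_0)}})|\le C[D+JF(h)] \tag{3.7}$$
for all admissible $\gamma$ and all $|\beta|_\infty\le b$.

*The coarsest level.* For $g=g_{\beta\gamma}\in\mathcal G$, obtain $\pi g$ from $g_{\beta\gamma^{(j_0)}}$ by rounding its coefficients toward zero to multiples of $n^{-2}$. The remainder has knots in $\Gamma_{j_0}$ and coefficients in $[-n^{-2},n^{-2}]$, so it has $Q\le C$. By (3.1) at the vertices of this small cube, all remainders have $|U|\le C\sqrt D$ outside an event of probability at most $n^{-10}/3$.

The functions $\pi g$ lie in an $\mathcal F_0$-measurable set of cardinality at most $e^{CD}$. By (3.2), outside a third event of probability at most $n^{-10}/3$, they all satisfy
$$|U(\pi g-\eta)|\le\tfrac18Q(\pi g-\eta)+CD.$$
Finally, (3.6) gives $Q(g-\pi g)\le C(1+J)\le CD$. Thus $Q(\pi g-\eta)\le2Q(g-\eta)+CD$. Together with (3.7), this proves (3.5). □

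**Lemma 3.4.** *Suppose Assumptions 2.1–2.4 hold and $N\le n^2$. With probability at least $1-Cn^{-3}$,*
$$n\|g-\eta\|^2\le C[Q(g-\eta)+D],\qquad g\in\mathcal G.$$

**Proof.** Round the knots of $g$ in *all* coordinates down to multiples of $\delta^2$. Round its coefficients toward zero to multiples of $n^{-2}$. The result $f$ lies in a deterministic set of cardinality at most $e^{CD}$. By (3.4) and Lemmas 3.1(ii) and 3.2, we have $n\|g-f\|^2\le C$ and, on $\Omega$, $Q(g-f)\le CN$.

For fixed $f$, the variable $Q(f-\eta)$ is a sum of independent terms in $[0,C]$. Its mean is at least $cn\|f-\eta\|^2$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$P\big(Q(f-\eta)\le\tfrac12EQ(f-\eta)-Cy\big)\le e^{-y}.$$
Take $y$ to be a large multiple of $D$, apply a union bound, and use the triangle inequality. □

### 3.3. The bisection process

For $r\ge1$ with $2^r<F_\infty$, let $q_r$ be the least $q\ge2$ such that $F_q\ge2^r$. Since $F_2<6$ and $F_{q+1}\le3F_q$,
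$$2^r\le F_{q_r}\le3\cdot2^r. \tag{3.8}$$
For all other $r$, put $q_r=2$.

At time zero each subject receives independent uniform variables $V,V_2,\dots,V_L$ on $[0,1]$. Independently of these, the subject is *passive* with probability $1/2$, and *active of type $r$* with probability $1/[2r(r+1)]$ for $r\ge1$. Set $X_l(t)=V_l$ for $l\ge2$, and
$$X_1(t)=\begin{cases}\frac12+\frac12\{V+t\}&\text{for a passive subject,}\\[2pt] \frac12\{V+S(t)\}&\text{for an active subject.}\end{cases}$$

For a subject of type $r$, write $q=q_r$. The process $S$ passes through stages $j=2,\dots,q$, with durations
$$d_j=w_j-w_{j+1}\quad(j<q),\qquad d_q=w_q.$$
Stage $j$ consists of the steps $k$ with $2^{j-2}<k\le2^{j-1}$. Each has duration $\tau_k=d_j/2^{j-2}$, which may be zero.

Start with the interval $A_1=[0,1/4]$. During step $k$, the process $S$ crosses the middle half of $A_{k-1}$ at constant speed. If $Y$ has a positive increment over this step, let $A_k$ be the left quarter of $A_{k-1}$. Otherwise let it be the right quarter. Thus $|A_k|=4^{-k}$, and this equals $u_j$ at the end of stage $j$.

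The last stage ends at time $w_2\le1$, after which $S(t)=t$. We take $S$ left-continuous with $S(0)=0$, so it is predictable.

We use only bounded drifts that vanish for $x_1<1/2$. Active subjects then have $Y-Y(0)=W$.

**Lemma 3.5.** *For each $t$, the vector $X(t)$ is uniform on $[0,1]^L$. Assumption 2.4 holds with $\Xi=1$ and $M_5=9$.*

**Proof.** The first assertion holds because $S$ is independent of $V,V_2,\dots,V_L$.

For the second, consider the time that $S$ spends in an interval of length $u$. Steps with $4^{-k}\le u$ belong to stages with $u_j\le u$. The stages from $j$ onward last $w_j$ in total, so these steps contribute at most $\omega(u)$.

A step with $4^{-k}>u$ has
$$\tau_k\le\omega(4^{-k})\le\omega(u)(4^ku)^{-1/2}.$$
It contributes at most $\tau_k4^ku/2\le\omega(u)(4^ku)^{1/2}/2$. These terms sum to at most $\omega(u)$. The time after the last stage contributes at most $u\le\omega(u)$. The total is at most $3\omega(u)$.

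Up to finitely many points, an interval of length $u$ for $X_1$ corresponds to at most three intervals of length $u$ for $S$. A passive subject spends time at most $2u$ in it. □

Almost surely, each path of $X$ has finitely many linear pieces. So $t\mapsto g(t,X_i(t))$ is piecewise polynomial. Its total variation is bounded, uniformly over $g\in\mathcal G$, by a finite random variable. Consequently $U(g)$ is a sum of pathwise Riemann–Stieltjes integrals, simultaneously for all splines with rational knots. Integration by parts shows that $\sup_{\mathcal G}\ell<\infty$.

Let $z$ be a multiple of $\delta$, and let $\alpha<\alpha'$ be rational points of $[z,z+2\delta]$. The associated *probe* is the continuous piecewise linear function of $x_1$ that takes the values
$$0,\ -1,\ -1,\ 1,\ 1,\ 0\qquad\text{at the nodes}\qquad z-2\delta,\ z-\delta,\ \alpha,\ \alpha',\ z+3\delta,\ z+4\delta,$$
and vanishes outside $[z-2\delta,z+4\delta]$.

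**Lemma 3.6.** *Suppose $n\ge C$, $C\log n\le2^r\le n^2$ and $2^r<F_\infty$, and put $q=q_r$. Then $q>j_0$. With probability at least $1-Cn^{-2}$, there are at least $cn/\log^2n$ probes $\phi_i$ such that*

(i) *the points $z_i$ lie in $[1/20,3/8]$ and are at least $10\delta$ apart;*

(ii) $\alpha_i'-\alpha_i\ge u_q/4$;

(iii) $U(\phi_i)\ge c2^r$.

**Proof.** We have $F_{j_0}\le C\sqrt{\log n}\le F_q/2$, so $q>j_0$. Call the steps in stages $j>j_0$ *late*.

For a subject $i$ of type $r$, let $G_i$ be the sum of the absolute increments of $W_i$ over the late steps. Then $\operatorname{Var}G_i\le1$. Since $\sqrt{w_j}\le\sum_{s=j}^q\sqrt{d_s}$,
$$F_q-F_{j_0}\le4\sum_{s=j_0+1}^q(2^sd_s)^{1/2}=8\sqrt{\pi/2}\;EG_i.$$
Hence $EG_i\ge c2^r$.

Call a subject *good* if it has type $r$, its variable $V$ lies in $[1/8,1/2]$, and
$$\sup_t|W_i(t)|\le4,\qquad G_i\ge EG_i/2.$$
By the inequalities of Kolmogorov and Chebyshev, this has probability at least $c/r^2\ge c/\log^2n$. By Chernoff's inequality there are at least $cn/\log^2n$ good subjects, with probability at least $1-Cn^{-2}$.

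For a subject of type $r$ with $V\in[1/8,1/2]$, we have $X_1=(V+S)/2$ during all the stages. Let $[a_i,a_i+\delta/2]$ be the image, under $s\mapsto(V+s)/2$, of the interval that remains after stage $j_0$. Let $z_i$ be $a_i$ rounded down to a multiple of $\delta$. The image of the final interval has length $u_q/2$. Choose rational points $\alpha_i<\alpha'_i$ in it that satisfy (ii). This defines $\phi_i$ as a function of subject $i$ alone.

Because of the independent uniform shifts $V$, two of the points $a_i$ lie within $11\delta$ of each other with probability at most $Cn^2\delta$. This gives (i).

Now consider a late step with positive increment. All later intervals lie to the left of the set crossed in that step, so $\phi_i(X_{i1}(t))=1$ throughout the step. In every other late step the value is $-1$. The late steps of subject $i$ therefore contribute exactly $G_i$ to $U(\phi_i)$.

The rest of its path has at most $C\log n$ linear pieces. On each, the integrand is bounded by $1$ and has variation at most $4$. For a good subject these pieces contribute at least $-C\log n$ in total, by integration by parts.

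Finally, condition on subject $i$ and apply (3.2) to the other subjects. With probability at least $1-n^{-10}$, they contribute at least $-Q(\phi_i)/8-C\log n$. On $\Omega$ we have $Q(\phi_i)\le C$. A union bound over $i$ gives $U(\phi_i)\ge G_i-C\log n\ge c2^r$ for all good subjects. □

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.1

Put $\Delta=D+JF(h)$. The loss is bounded, so we may assume $N\le n$ and $\Delta<\infty$. On the event of Lemma 3.3,
$$-\tfrac34Q(g-\eta)-C\Delta\le\Lambda(g)\le-\tfrac14Q(g-\eta)+C\Delta,\qquad g\in\mathcal G. \tag{4.1}$$
In particular, the likelihood is bounded above.

Fix $g$ in the class over which the likelihood is maximized. Since $\Lambda(\hat\eta)\ge\Lambda(g)-1$, we obtain $Q(\hat\eta-\eta)\le3Q(g-\eta)+C\Delta$. By Lemma 3.4,
$$n\|\hat\eta-\eta\|^2\le C[Q(g-\eta)+\Delta]$$
with probability at least $1-Cn^{-3}$. Take expectations, using $EQ(g-\eta)\le Cn\|g-\eta\|^2$ and the boundedness of the loss. □

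### 4.2. Proof of Theorem 2.2

We show that an estimate with too many knots on the right can be improved by moving them to probes. The constants $c,C$ below do not depend on $C_*$. Put $D'=N'\log n$.

Choose $r$ with $c_0R/20<2^r\le c_0R/10$. Lemma 3.6 applies when $C_*$ is large. By (3.3) and (3.8), $q=q_r$ satisfies $F_q<F_{q(h)}$, so $q<q(h)$. Hence
$$h\le u_q^2\le u_q/4\le\delta. \tag{4.2}$$
We work on $\Omega$, on the event of Lemma 3.6, and on two further events.

*Cell functions.* Let $z$ be a multiple of $\delta$ in $[0,1/2)$. A *cell function* is a function bounded by $B$ that vanishes unless $z\le x_1<z+\delta$. On that set it is a tensor product spline with no knots in $x_1$ and at most $J_l$ knots in $x_l$ for $l\ne1$.

Apply Lemma 3.3 with $Z=\mathrm{ind}(z\le X_1<z+\delta)$, with first covariate $(X_1-z)/\delta$, and with $\omega\equiv1$. Here $J=0$ and the drift vanishes. Moreover $Q(f)\le C$ for cell functions on $\Omega$. There are fewer than $n^8$ cells. So, outside an event of probability at most $n^{-2}$,
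$$|U(f)|\le CD'\quad\text{for every cell function }f. \tag{4.3}$$

*The right half.* Functions that vanish for $x_1<1/2$ involve only passive subjects. For them we may take $Z=\mathrm{ind}(\text{passive})$ and replace $X_1$ by the external covariate $\frac12+\frac12\{V+t\}$. Apply Lemma 3.3, again with $J=0$, for each number $\kappa\le n$ of knots in $x_1$. The dimension is $(\kappa+m)N'\le n^2$.

Outside an event of probability at most $Cn^{-9}$, it follows that
$$-\tfrac34Q(g-\eta)-C(\kappa+1)D'\le\Lambda(g)\le C(\kappa+1)D'. \tag{4.4}$$
This holds for every spline $g$ that is bounded by $B$, vanishes for $x_1<1/2$, and has at most $\kappa$ unrestricted knots in $x_1$ and at most $J_l$ knots in $x_l$ for $l\ne1$.

None of these events depends on $J_1$. Fix $J_1\le n/\log^3n$, an estimate $\hat\eta$, an integer $k$, and a spline $g^\circ$ as in the definition of $\rho_k$. From now on, knots are knots in $x_1$, counted with multiplicity. The other coordinates are left unchanged.

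*Removing knots.* Choose a multiple $z$ of $\delta$ in $[0.55,0.6]$ such that $[z-\delta,z+2\delta]$ contains no knot of $\hat\eta$. This is possible because $\delta\le n^{-4}$. Let $K$ be the number of knots to the right of $z$. It suffices to bound $K$, and we may assume $K\ge k+8m$.

Let $g_1$ equal $\hat\eta$ for $x_1\le z$ and $g^\circ$ for $x_1\ge z+\delta$. In between, interpolate linearly in $x_1$. Then $\|g_1\|_\infty\le B$. Give $z$ and $z+\delta$ multiplicity $m-1$. Then $g_1$ is a spline with at most $J_1-K+k+2m$ knots.

Write $g^+=g\,\mathrm{ind}(x_1\ge z)$. Since $g_1=\hat\eta$ to the left of $z$,
$$\Lambda(g_1)-\Lambda(\hat\eta)=\Lambda(g_1^+)-\Lambda(\hat\eta^+).$$
The splines $g_1^+$ and $\hat\eta^+$ have at most $k+2m$ and $K+m$ knots. By Lemma 3.1(ii), $Q(g_1^+-\eta)\le n\|g^\circ-\eta\|_\infty^2+C$. Thus (4.4) gives
$$\Lambda(g_1)-\Lambda(\hat\eta)\ge-n\|g^\circ-\eta\|_\infty^2-CKD'. \tag{4.5}$$

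*Inserting probes.* Put $s=\lfloor(K-k-2m)/(6m)\rfloor$. The intervals $[z_i-3\delta,z_i+5\delta]$ from Lemma 3.6 are disjoint, and there are at least $cn/\log^2n\ge2J_1$ of them. Select $s$ of them that contain no knot of $\hat\eta$.

On each selected interval $I_i=[z_i-2\delta,z_i+4\delta]$, replace $g_1$ by the function that is linear in $x_1$ between the nodes of $\phi_i$ and has the following values. At the two outer nodes it equals $g_1$, and at the four inner nodes it equals $B\phi_i$. Call the result $g_2$.

By convexity, $\|g_2\|_\infty\le B$. Give each new node multiplicity $m-1$. Then $g_2$ is a spline with at most $J_1$ knots.

It also satisfies (2.1). A block of $m$ consecutive knots that contains a new node, including $z$ or $z+\delta$, must contain a neighbouring knot at a different position. By (4.2), that neighbour is at distance at least $h$. Every other block is inherited from $\hat\eta$ or from $g^\circ$. Hence $g_2\in\mathcal G$.

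On $I_i$, the difference $g_2-g_1$ is $B\phi_i$ plus a sum of eight cell functions. The quadratic term of $\Lambda$ changes there by at most $C$, by Lemma 3.1(ii). Lemma 3.6(iii) and (4.3) therefore give
$$\Lambda(g_2)-\Lambda(g_1)\ge s(cR-CD')\ge csR/2. \tag{4.6}$$

Now $\Lambda(g_2)\le\Lambda(\hat\eta)+1$ and $s\ge(K-k-8m)/(6m)$. Adding (4.5) and (4.6), we find
$$cR(K-k-8m)\le1+n\|g^\circ-\eta\|_\infty^2+CKD'.$$
Since $D'\le R/C_*$, the last term can be absorbed on the left when $C_*$ is large. Thus
$$K\le C\big(k+1+n\|g^\circ-\eta\|_\infty^2/R\big).$$
Take the infimum over $g^\circ$ and $k$. □

### 4.3. Proof of Theorem 2.3

(i) Divide $[3/4,1]$ into $\nu=\lfloor J_1/(2m)\rfloor$ equal intervals. Let $\eta$ be a symmetric tent of height $a$ on each of them, and zero elsewhere. Here
$$a^2=\min\{1,\varepsilon\nu R/n\}$$
and $\varepsilon$ is a small constant. The $2\nu$ interior nodes, each of multiplicity $m-1$, satisfy (2.1) by (4.2). So $\eta\in\mathcal G$.

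Theorem 2.2 with $k=0$ shows that $\hat\eta$ has at most $C(1+\varepsilon\nu)$ knots in $[3/4,1]$. This is at most $\nu/2$ when $\varepsilon$ is small and $J_1$ is large. On at least half of the intervals, therefore, $\hat\eta$ is a polynomial in $x_1$ of degree less than $m$ for all values of the other variables.

By scaling, the squared $L_2$ distance of a tent from such polynomials is at least $ca^2/\nu$. Hence
$$\|\hat\eta-\eta\|^2\ge ca^2\ge c\min\{1,J_1F(h)/n\}.$$

(ii) The $m$th derivative of $\eta$ is bounded. The local spline quasi-interpolant with knots $i/k$ has uniform error at most $Ck^{-m}$ (de Boor and Fix, 1973). For $k\ge C$ it vanishes on $[0,2/3]$ and is bounded by $1$.

Take $k=\lceil C(n/R)^{1/(2m+1)}\rceil$. The knots satisfy (2.1) by (4.2), so $\rho_k\le Ck^{-m}$. By Theorem 2.2, the knots of $\hat\eta$ divide $[3/4,1]$ into at most $Ck$ intervals.

On an interval of length $\lambda$, the squared distance of a monic polynomial of degree $m$ from polynomials of lower degree is $c\lambda^{2m+1}$. By convexity these terms sum to at least $ck^{-2m}$. □

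### 4.4. Proof of Corollary 2.1

The upper bounds follow from Theorem 2.1 and the inequality $J\le N$.

If $h=0$ and $F(0)=\infty$, then $R=n$. Theorem 2.3(ii) gives the remaining assertion of (i).

For necessity in (ii), suppose that $J_1F(h)/(N\log n)\to\infty$ along a subsequence. Since $N\log n=o(n)$, we also have $R/(N'\log n)\to\infty$ along it. Theorem 2.3(i) applies, and its lower bound divided by $N\log n/n$ tends to infinity. □

### 4.5. Proof of the Remark

Let $\eta=g_{3/4}$. By the argument for (4.4), with probability tending to one, $\Lambda(g_\theta)\le C\log n$ for all rational $\theta\ge1/2$.

Take $r=\lfloor2\log_2n\rfloor$, a good subject $i$ from the proof of Lemma 3.6, and $\theta=\alpha_i$. The late steps of this subject contribute to $U(g_\theta-\eta)$ the sum of their positive increments. That sum is at least $(G_i-8)/2\ge cn^2$.

As in that proof, the rest of the path contributes at least $-C\log n$. With probability tending to one, the other subjects contribute at least $-Cn$. Since $Q(g_\theta-\eta)\le n$, we get $\Lambda(g_\theta)\ge cn^2$. □

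## Appendix A. A linear Gaussian process with unbounded likelihood

The mesh condition of SH concerns blocks of $m$ consecutive knots. It is natural to ask whether blocks of $m+1$ knots, which are the supports of the B-splines, would suffice. That change would admit the splines
$$g_\theta(x)=\operatorname{sign}(\theta-x_1),\qquad \theta\in\Theta=(1/4,3/4),$$
each with one $m$-fold knot. We show that the existence result of SH, their Theorem 2.2, would then fail for a diffusion with smooth coefficients.

Let $L=1$, $\sigma\equiv1$ and $\eta=0$. Let $X(0)$ be standard normal, and set
$$dX(t)=\varphi(t)\,dY(t),\qquad\varphi(t)=e^{-1/(1-t)},\qquad Z(t)=\mathrm{ind}(0\le X(t)\le1).$$
Each $X(t)$ is centered normal with variance between $1$ and $2$. So Assumptions 2.1–2.3 hold.

**Proposition A.1.** *Let $p=P(X(1)\in\Theta)>0$. For every $n$, the supremum of $\ell(g_\theta)$ over rational $\theta\in\Theta$ is infinite with probability at least $1-(1-p)^n$.*

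**Proof.** Let $U^*$ be the corresponding supremum of $U(g_\theta)$. Fix one subject and write $\xi=X(1)$. Since $Q(g_\theta)\le n$, it suffices to show that $U^*=\infty$ almost surely on the event $\xi\in\Theta$.

Put $v(t)=\int_t^1\varphi^2$. Then $v(t)\le(1-t)^2\varphi^2(t)/2$, and $\zeta_t=(\xi-X(t))/\sqrt{v(t)}$ is standard normal for each $t<1$.

We have $\int_0^1|\zeta_t|\,dt/(1-t)=\infty$ almost surely; this is a case of Jeulin's lemma. Indeed, if the integral were bounded on an event $A$ of positive probability, then $\inf_tE[|\zeta_t|;A]>0$ would contradict Fubini's theorem.

For $T<1$, take a jointly measurable version of
$$U_T(\theta)=\int_0^TZ(t)\operatorname{sign}(\theta-X(t))\,dW(t)$$
for this subject. Conditionally on $\xi=\theta$, the law of its path on $[0,T]$ is equivalent to the original law. Under that conditional law,
$$dW=d\tilde W+\varphi\,(\theta-X)\,v^{-1}dt$$
for a Wiener process $\tilde W$. Stochastic integrals are preserved by an equivalent change of measure. Hence $U_T(\xi)$ is a variable with second moment at most $1$, plus
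$$\int_0^TZ\,\frac{\varphi\,|\xi-X|}{v}\,dt\ \ge\ \int_0^TZ\,\frac{|\zeta_t|}{1-t}\,dt.$$
If $\xi\in\Theta$, then $Z=1$ near time $1$. So $P(\xi\in\Theta,\ U_T(\xi)\le y)\to0$ as $T\to1$, for every $y$.

Let $\theta_T=X(T)+\sqrt{v(T)}\,\zeta$, where $\zeta$ is standard normal and independent of all the data. Then $\theta_T\to\xi$, and $(\theta_T,U_T(\theta_T))$ has the same law as $(\xi,U_T(\xi))$. The remainder $U(g_{\theta_T})-U_T(\theta_T)$ involves only later increments and other subjects. Its second moment is at most $n$.

The map $\theta\mapsto U(g_\theta)$ is continuous in mean square. So $U(g_\theta)\le U^*$ almost surely for each $\theta\in\Theta$. Given the data, $\theta_T$ has a density. By Fubini's theorem, $U(g_{\theta_T})\le U^*$ almost surely on the event $\theta_T\in\Theta$. Therefore, for $y,y'>0$,
$$P(\xi\in\Theta,\ U^*\le y)\le\liminf_{T\to1}P\big(\theta_T\in\Theta,\ U_T(\theta_T)\le y+y'\big)+\frac n{y'^2}=\frac n{y'^2}.$$
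Let $y'\to\infty$ and then $y\to\infty$. □
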